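\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\ud}{\underline{\delta}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Locally private density estimation in the adversarial framework:\\
arbitrary anisotropy, every privacy level,\\ and the exact critical constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\renewcommand{\abstractname}{\vspace{-1cm}}
\begin{abstract}
We study density estimation over Sobolev balls under local differential privacy, for losses generated by Sobolev discriminators. We first determine the minimax rate, logarithms included, for every pair of anisotropic smoothness vectors and uniformly over all privacy levels. This answers an open question of Albert, Chevallier, Laurent and Sacko. We then consider critical discriminators, for which only the order of the isotropic risk was known. We obtain the exact asymptotic minimax constant in closed form, for any anisotropy. It is attained by a non-interactive mechanism built from a trigonometric martingale, and interaction cannot improve it.
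\end{abstract}

\section{Introduction}

This paper deals with the estimation of a smooth density from locally privatized data, when the error is measured by an adversarial loss. We begin with the ingredients of the problem.

\paragraph{Minimax density estimation.}
Each of $n$ individuals holds one observation. The observations $X_1,\dots,X_n$ are independent, with an unknown density $f$ on $[0,1]^d$ that lies in a class $\mathcal F$. Minimax theory asks first for the order of the best worst-case risk over $\mathcal F$, and then, as in \cite{pinsker}, for its asymptotic constant. Both questions are presented in \cite{tsybakov}.

\paragraph{Local differential privacy.}
Individual $i$ publishes only a variable $Z_i\sim Q_i(\cdot\,|X_i,Z_1,\dots,Z_{i-1})$, with values in a standard Borel space. We write $\mathcal Q_\alpha$ for the set of mechanisms $Q=(Q_1,\dots,Q_n)$ such that
\begin{equation}\label{eq:ldp}
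Q_i(B\,|x,z_1,\dots,z_{i-1})\le e^\alpha\, Q_i(B\,|x',z_1,\dots,z_{i-1})
\end{equation}
for all values of the arguments. A mechanism is \emph{non-interactive} if $Q_i$ ignores the earlier messages. Rates of density estimation under \eqref{eq:ldp} are given by \cite{djw} for the $\mathbb L_2$ loss and by \cite{bdks} for $\mathbb L_p$ losses, and adaptation is studied by \cite{ccv}. On finite alphabets, \cite{kov} describe the extremal mechanisms, and \cite{yb17,yb18} obtain sharp constants and treat large $\alpha$. Their results single out the effective sample size
\[
N=n\sigma^2,\qquad\text{where}\qquad \sigma=\sinh(\alpha/2).
\]
It is of order $n\alpha^2$ for $\alpha\le1$ and of order $ne^\alpha$ for $\alpha\ge1$.

\paragraph{Adversarial framework.}
A class $\mathcal G$ of discriminators defines the loss
\[
d_{\mathcal G}(f_1,f_2)=\sup_{g\in\mathcal G}\int(f_1-f_2)g .
\]
Such losses are used to train generative models. Without privacy, their minimax rates are studied by \cite{singh,liang} for Sobolev classes and by \cite{uppal} for Besov classes.

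\paragraph{Known adversarial rates under privacy constraints.}
The quantity of interest is
\[
\rho_n=\inf_{Q\in\mathcal Q_\alpha}\ \inf_{\tilde f}\ \sup_{f\in\mathcal F}\ \E\big[d_{\mathcal G}(\tilde f,f)\big],
\]
where $\tilde f$ is an $\mathbb L_2$-valued function of $(Z_1,\dots,Z_n)$. It is introduced by \cite{acls} for Sobolev balls $\mathcal F$ and $\mathcal G$ of smoothness $\beta$ and $\delta$. For bounded $\alpha$, integer smoothness and $\delta\ne d$, their main result is
\[
\rho_n\asymp\max\Big\{(n\alpha^2)^{-\frac{\beta+\delta}{2\beta+2d}},\ (n\alpha^2)^{-1/2}\Big\}.
\]
In the critical case $\delta=d$, their bounds differ by a factor $\log(n\alpha^2)^{2d}$. This gap is closed by \cite{lch}, who prove that $\rho_n\asymp\log(n\alpha^2)/\sqrt{n\alpha^2}$ for $\alpha\le1$, with unspecified constants. They also treat isotropic Besov discriminators of critical smoothness, which we do not consider.

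For anisotropic smoothness vectors $\ub$ and $\ud$, \cite{acls} need two more assumptions. The vectors must be proportional, so that the loss has to be chosen according to the density class. Moreover, the $\delta_m$ must be all below $d$, all equal to $d$, or all above $d$. They leave the removal of the last assumption as an open question.

\paragraph{Contributions.}
We prove two results.
\begin{enumerate}
\item We find the order of $\rho_n$ for all $\ub,\ud\in(0,\infty)^d$, uniformly over $\alpha\in[n^{-1/2},\infty)$, with no logarithmic gap (Theorems \ref{thm:lower} and \ref{thm:upper}). New exponents appear when $\ub$ and $\ud$ are not proportional, and so do logarithmic factors far from the parametric rate.
\item The critical case turns out to be $\sum_m1/\delta_m=1$. There we prove (Theorem \ref{thm:exact}) that
\[
\rho_n\sim\frac1{\sqrt\pi}\ \prod_{m=1}^d\Gamma\Big(1+\frac1{2\delta_m}\Big)\ \min_{m}\frac{\delta_m}{\beta_m+\delta_m}\ \ \frac{\log N}{\sqrt N}
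\]
as $N\to\infty$, whenever the right-hand side dominates the non-private rate $n^{-1/2}$.
\end{enumerate}
The smoothness is assumed to be known throughout.

\paragraph{}
Section \ref{sec:rates} contains the results on rates, with the lower bound in Section \ref{sec:lower} and the matching procedure in Section \ref{sec:upper}. Section \ref{sec:critical} treats the critical case. The main proofs are in Section \ref{sec:proofs}, and three technical lemmas are proved in Appendix \ref{app}.

The positive constants $c$ and $C$, and those hidden in the symbol $\asymp$, depend only on $d$, $\ub$, $\ud$ and the radius $R$. In particular, they never depend on $\alpha$. We write $u\sim v$ when $u/v\to1$.

\section{Rates over anisotropic Sobolev balls}\label{sec:rates}

\subsection{Fourier bases and Sobolev balls}

We use exactly the balls of \cite{acls}, but index the basis by $\Z^d$. For $k\in\Z$, define
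\[
\big(\varphi_k(t),\,j(k)\big)=
\begin{cases}
(1,\ 1)&\text{if }k=0,\\
(\sqrt2\cos(2\pi kt),\ 2k)&\text{if }k>0,\\
(\sqrt2\sin(2\pi|k|t),\ 2|k|+1)&\text{if }k<0.
\end{cases}
\]
For $k\in\Z^d$, let $\varphi_k(x)=\prod_m\varphi_{k_m}(x_m)$ and $\theta_k(f)=\int f\varphi_k$. Then
\[
\W^{\ub}(R)=\Big\{f\in\mathbb L_2([0,1]^d)\ ;\ \sum_{k\in\Z^d}\Big(\sum_{m=1}^dj(k_m)^{2\beta_m}\Big)\theta_k(f)^2\le R^2\Big\}.
\]
From now on, $\ub,\ud\in(0,\infty)^d$ and $R^2>d$ are fixed. The class $\mathcal F$ is the set of densities in $\W^{\ub}(R)$, and $\mathcal G=\W^{\ud}(1)$. Put
\[
\tilde a_k=\Big(\sum_mj(k_m)^{2\beta_m}\Big)^{1/2},\qquad
\tilde w_k=\Big(\sum_mj(k_m)^{2\delta_m}\Big)^{-1/2}.
\]
By duality, $d_{\mathcal G}(f_1,f_2)^2=\sum_k\tilde w_k^2\,\theta_k(f_1-f_2)^2$.

Define $a_k$ and $w_k$ by the same formulas, with $\max(1,2|k_m|)$ in place of $j(k_m)$. Then
\begin{equation}\label{eq:weights}
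1\le a_k\le\tilde a_k\le Ca_k,\qquad cw_k\le\tilde w_k\le w_k\le1,\qquad \lim_{|k|\to\infty}\tilde w_k/w_k=1 .
\end{equation}
Let $c_k(f)=\int f(x)e^{-2\pi\ii k\cdot x}dx$. For a fixed value of $(|k_1|,\dots,|k_d|)$, the functions $\varphi_k$ and the exponentials $e^{2\pi\ii k\cdot x}$ are two orthonormal bases of the same space. Hence
\begin{equation}\label{eq:complex}
d_{\mathcal G}(f_1,f_2)^2\le\sum_kw_k^2|c_k(f_1-f_2)|^2,\qquad\text{and}\qquad \sum_ka_k^2|c_k(f)|^2\le R^2\quad\text{for }f\in\mathcal F .
\end{equation}

The rates are read from the concave and piecewise affine function
\[
H(y)=\sum_{m=1}^d\min\Big\{\frac{1-y}{\beta_m},\frac y{\delta_m}\Big\},\qquad y\in[0,1],
\]
whose break points are $y_m=\delta_m/(\beta_m+\delta_m)$. For $p\in\{1,2\}$, let
\[
\gamma_p=\max_{y\in[0,1]}\{H(y)-py\}=\max_m\,\big(H(y_m)-py_m\big)_+ ,
\]
and let $I_p$ be the interval of maximizers. Set $\nu_p=1$ if $I_p$ has positive length, that is, if $p$ is one of the slopes of $H$. Set $\nu_p=0$ otherwise. We define
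\[
r_1=\Big(\frac{N}{\log(2+N)^{2\nu_1}}\Big)^{-\frac1{2+2\gamma_1}},\qquad
r_2=\Big(\frac{n}{\log(2+n)^{\nu_2}}\Big)^{-\frac1{2+\gamma_2}} .
\]

These quantities come from counting the frequencies that matter at precision $2^{-L}$. For an integer $L\ge1$, let
\[
\K_L=\{k\ne0\ ;\ a_k\le2^Lw_k\},\qquad S_p(L)=\sum_{k\in\K_L}w_k^p .
\]
We split $\Z^d\setminus\{0\}$ into the \emph{shells} $\Sh_\ell=\{k\neq0\,;\,2^\ell\le1/w_k<2^{\ell+1}\}$, $\ell\ge0$. For $0\le\ell\le L$, put
\[
J_{\ell,m}=2^{\min\{(L-\ell)/\beta_m,\ \ell/\delta_m\}},\qquad v_\ell=\prod_mJ_{\ell,m}=2^{LH(\ell/L)} .
\]

\begin{lemma}\label{lem:count}
There is an integer $L_0\geq1$ such that the following holds for $L\ge L_0$ and $p\in\{1,2\}$.
\begin{enumerate}
\item If $k\in\K_L\cap\Sh_\ell$, then $\ell\le L$ and $|k_m|\le CJ_{\ell,m}$ for all $m$. In particular, $|\K_L\cap\Sh_\ell|\le Cv_\ell$.
\item We have $2^{-p\ell}v_\ell\le2^{\gamma_pL-c\operatorname{dist}(\ell,LI_p)}$, with equality if $\ell\in LI_p$. Moreover,
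\[
S_p(L)\asymp\sum_{\ell=0}^L2^{-p\ell}v_\ell\asymp2^{\gamma_pL}L^{\nu_p}.
\]
\item Assume that $\sum_m1/\delta_m=1$. Let $y_*=\min_my_m$ and $\omega=\frac{2\log2}{\sqrt\pi}\prod_m\Gamma(1+\frac1{2\delta_m})$. Then $\gamma_1=0$, $I_1=[0,y_*]$, and
\[
\lim_{\ell\to\infty}\sum_{k\in\Sh_\ell}w_k=\omega,\qquad S_1(L)\sim\omega y_*L\quad\text{as }L\to\infty .
\]
\end{enumerate}
\end{lemma}

The proof is in Section \ref{pf:count}. Suppose that $n\alpha^2\ge1$, so that $N\ge1/4$ and $r_1,r_2\le C$. Let $L_p=\max\{L_0,\lceil\log_2(1/r_p)\rceil\}$ for $p=1,2$. Then $L_1\asymp\log(2+N)$ and $L_2\asymp\log(2+n)$, and the lemma gives
\begin{equation}\label{eq:balance}
2^{-L_1}\asymp r_1\asymp\frac{S_1(L_1)}{\sqrt N},\qquad 2^{-L_2}\asymp r_2\asymp\sqrt{\frac{S_2(L_2)}n}.
\end{equation}

\subsection{Lower bound for every privacy level}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\ub,\ud\in(0,\infty)^d$ and $R^2>d$. For every sample size $n$ and every privacy level $\alpha>0$ with $n\alpha^2\ge1$,
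\[
\rho_n\ge c\,(r_1+r_2).
\]
\end{theorem}

Privacy enters the proof through one inequality. Call a probability density $\xi$ on $[0,1]^d$ \emph{admissible} if $\xi(x)\le e^\alpha\xi(x')$ for all $x,x'$. With $l=\inf\xi$, integrating $(\xi-l)(le^\alpha-\xi)\ge0$ gives
\[
\int\xi^2\le l(1+e^\alpha)-l^2e^\alpha\le\frac{(1+e^\alpha)^2}{4e^\alpha}=1+\sigma^2 .
\]
Hence every admissible density satisfies
\begin{equation}\label{eq:budget}
\int(\xi-1)^2\le\sigma^2 .
\end{equation}
Equality holds if and only if $\xi$ takes only the values $(1+e^{\pm\alpha})/2$, almost everywhere.

Theorem \ref{thm:lower} follows from a non-asymptotic bound, which is precise enough to give the critical constant as well.

\begin{proposition}\label{prop:lower}
Let $L\ge L_0$. Write $S_p=S_p(L)$ and $\tilde S_p=\sum_{k\in\K_L}\tilde w_k^p-\max_{k\in\K_L}\tilde w_k^p$. For all $n\ge1$, $\alpha>0$ and $\eta\in(0,1)$,
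\[
\rho_n\ge(1-C\eta)\max\Bigg\{\frac{\tilde S_1}{\sqrt{N+\eta^{-4}4^LS_1^2}},\ \frac{\tilde S_2}{\sqrt{S_2\,(2^dn+\eta^{-4}4^LS_2)}}\Bigg\}.
\]
\end{proposition}

The proofs are in Sections \ref{pf:proplower} and \ref{pf:lower}. Like \cite{bco} and \cite{lch}, we combine a bound on the trace of the Fisher information with an argument of van Trees type \cite{gl}. The use of a Gaussian prior confined to the ellipsoid goes back to \cite{pinsker}. To bound the expected norm without losing a constant, we integrate by parts against a normalized error, as in the classical proof of the uncertainty principle for the Coulomb potential. Other van Trees inequalities for non-quadratic losses can be found in \cite{co}.

The proof only uses the factorization \eqref{eq:factor}. It therefore also applies to the blackboard protocols of \cite{lch}, in which individuals may speak several times and remain independent given the transcript.

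\subsection{Optimal private projection estimator}\label{sec:upper}

\subsubsection{Random convolution mechanisms}

A \emph{noise} is a jointly measurable family of admissible densities $\xi_\Omega$, indexed by a random label $\Omega$. Its \emph{spectrum} is
\[
\mu_k=\E|c_k(\xi_\Omega)|^2,\qquad k\ne0 .
\]
A noise defines a non-interactive mechanism. Independently of everything else, individual $i$ draws a label $\Omega_i$, then a variable $\varepsilon_i$ with density $\xi_{\Omega_i}$, and publishes
\[
Z_i=(\Omega_i,Y_i),\qquad Y_i=X_i+\varepsilon_i\mod 1 .
\]
Given $X_i=x$ and $\Omega_i$, the density of $Y_i$ is $y\mapsto\xi_{\Omega_i}(y-x\bmod1)$. Hence \eqref{eq:ldp} holds.

The \emph{cost} of a noise on a finite set $\K\subset\Z^d\setminus\{0\}$ is
\[
\Sigma=\Big(\sum_{k\in\K}w_k^2/\mu_k\Big)^{1/2}.
\]
Costs add up under mixing. Suppose that $\K$ is a finite union of nonempty sets $\K^g$, and that noise number $g$ has spectrum $\mu^g$ and finite cost $\Sigma_g$ on $\K^g$. Select this noise with probability $\pi_g=\Sigma_g/\sum_{g'}\Sigma_{g'}$, and include $g$ in the label. The mixture satisfies $\mu_k\ge\pi_g\mu_k^g$ for every $g$, so its cost on $\K$ is
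\begin{equation}\label{eq:mix}
\Sigma\le\Big(\sum_g\Sigma_g^2/\pi_g\Big)^{1/2}=\sum_g\Sigma_g .
\end{equation}

Our building block is the \emph{box noise} of the next lemma. It is a continuous version of the subset selection scheme of \cite{wang} and \cite{yb18}.

\begin{lemma}\label{lem:box}
Let $J_1,\dots,J_d\ge1$ and $v=\prod_mJ_m$. There is a noise such that $\mu_k\ge c\min\{1,\sigma^2/v\}$ for every $k\ne0$ with $|k_m|\le J_m$ for all $m$.
\end{lemma}

\begin{proposition}\label{prop:cost}
For all $L\ge L_0$ and $\alpha>0$, there is a mixture of box noises whose cost on $\K_L$ satisfies
\[
\Sigma\le C\Big(\frac{S_1(L)}\sigma+\sqrt{S_2(L)}\Big).
\]
\end{proposition}

Both constructions are explicit; see Sections \ref{pf:box} and \ref{pf:cost}. For bounded $\alpha$, one box per shell is enough. For large $\alpha$, this choice may lose a factor $\sqrt L$, so several shells have to share a box. This requires care, because the boxes are not nested unless $\ub$ and $\ud$ are proportional.

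\subsubsection{Projection estimator}

Given a noise with finite cost $\Sigma$ on $\K_L$, we define the real-valued estimator
\[
\hat f_L(x)=1+\sum_{k\in\K_L}\hat c_k\,e^{2\pi\ii k\cdot x},\qquad
\hat c_k=\frac1{n\mu_k}\sum_{i=1}^n\overline{c_k(\xi_{\Omega_i})}\,e^{-2\pi\ii k\cdot Y_i}.
\]
Since $\E[e^{-2\pi\ii k\cdot Y_i}|\Omega_i]=c_k(f)c_k(\xi_{\Omega_i})$, the variable $\hat c_k$ has mean $c_k(f)$. Its variance is at most $1/(n\mu_k)$. For $k\notin\K_L\cup\{0\}$, we have $w_k<2^{-L}a_k$. Thus \eqref{eq:complex} gives the bias-variance bound
\begin{equation}\label{eq:risk}
\sup_{f\in\mathcal F}\E\big[d_{\mathcal G}(\hat f_L,f)^2\big]\le R^24^{-L}+\frac{\Sigma^2}n .
\end{equation}

\begin{theorem}\label{thm:upper}
Under the assumptions of Theorem \ref{thm:lower}, let $L=\min(L_1,L_2)$ and use the noise of Proposition \ref{prop:cost}. Then
\[
\sup_{f\in\mathcal F}\Big(\E\big[d_{\mathcal G}(\hat f_L,f)^2\big]\Big)^{1/2}\le C(r_1+r_2).
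\]
Consequently, $\rho_n\asymp r_1+r_2$.
\end{theorem}

The proof is in Section \ref{pf:upper}. When $\ub$ and $\ud$ are proportional, $H(y)=d\min\{(1-y)/\beta,\,y/\delta\}$, where $\beta$ and $\delta$ are the harmonic means of their coordinates. This gives the following statement.

\begin{corollary}\label{cor}
If $\ub$ and $\ud$ are proportional and $\min(n,N)\ge2$, then $\rho_n\asymp r_1+r_2$, where
\[
r_1\asymp\begin{cases}N^{-\frac{\beta+\delta}{2\beta+2d}}&\text{if }\delta<d,\\ N^{-1/2}\log N&\text{if }\delta=d,\\ N^{-1/2}&\text{if }\delta>d,\end{cases}
\qquad
r_2\asymp\begin{cases}n^{-\frac{\beta+\delta}{2\beta+d}}&\text{if }\delta<d/2,\\ n^{-1/2}\sqrt{\log n}&\text{if }\delta=d/2,\\ n^{-1/2}&\text{if }\delta>d/2.\end{cases}
\]
\end{corollary}

Only the harmonic mean $\delta$ decides the regime, wherever the individual $\delta_m$ lie with respect to $d$. This answers the question of \cite{acls}.

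Without proportionality, the harmonic means no longer describe the problem. For example, let $d=2$, $\ub=(1,1)$ and $\ud=(1/2,1/4)$. Then $H(y)=1+y$ on $[1/5,1/3]$, so $\gamma_1=\nu_1=1$. For $\alpha\le1$ and $N\geq2$, we get $\rho_n\asymp N^{-1/4}\sqrt{\log N}$, whereas the harmonic means would suggest $N^{-2/9}$.

\section{Exact constant in the critical case}\label{sec:critical}

In this section, we assume that $\sum_m1/\delta_m=1$. The previous results then give $\rho_n\asymp N^{-1/2}\log N+n^{-1/2}$ for large $N$. The second term is negligible exactly when $\sigma=o(\log N)$. We find the constant in this whole range, which contains all bounded privacy levels.

\begin{theorem}\label{thm:exact}
Let $\ub,\ud\in(0,\infty)^d$ with $\sum_m1/\delta_m=1$, and let $R^2>d$. Let $\alpha=\alpha_n$ be such that $N\to\infty$ and $\sigma=o(\log N)$. Then
\[
\rho_n\sim\kappa\,\frac{\log N}{\sqrt N},\qquad\text{where}\qquad
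\kappa=\frac1{\sqrt\pi}\ \prod_{m=1}^d\Gamma\Big(1+\frac1{2\delta_m}\Big)\ \min_m\frac{\delta_m}{\beta_m+\delta_m}.
\]
This value is attained, even in root mean square, by $\hat f_L$ with $L=\lceil\frac12\log_2N\rceil$ and the non-interactive mechanism of Proposition \ref{prop:mart} below.
\end{theorem}

The proof is in Section \ref{pf:exact}. Neither the constant nor the procedure depends on $R$. In the isotropic case $\delta=d$ studied by \cite{acls} and \cite{lch}, and for fixed $\alpha$, the theorem reads
\[
\rho_n\sim\frac{d\ \Gamma(1+\frac1{2d})^d}{\sqrt\pi\,(\beta+d)}\ \frac{\log n}{\sqrt n\,\sinh(\alpha/2)} .
\]

\paragraph{Martingale privacy mechanism.}
By \eqref{eq:budget}, every spectrum satisfies $\sum_k\mu_k\le\sigma^2$. By the Cauchy--Schwarz inequality, every noise therefore costs at least $S_1(L)/\sigma$ on $\K_L$. To approach this value, a noise must have two properties. Its densities must be almost two-valued, so as to saturate \eqref{eq:budget}. Its spectrum must also be almost proportional to $w_k$.

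The two properties compete. The density $1+\tanh(\alpha/2)\cos(2\pi k\cdot x)$, with a random $k$, can produce any spectral shape, but it loses a factor $\sqrt2\cosh(\alpha/2)$. A rectangular wave can saturate \eqref{eq:budget}, but it sends part of its energy to the multiples of $k$.

We obtain both properties by reaching the two extreme values gradually. Let $M_0=p_\alpha=1/(1+e^\alpha)$, and define trigonometric polynomials $M_s(u_1,\dots,u_s)$ by
\[
M_s=M_{s-1}+M_{s-1}(1-M_{s-1})\cos(2\pi u_s).
\]
They form a martingale when the $u_s$ are independent and uniform on $[0,1]$. The normalized energy of step $s$ is
\[
e_s=\frac{1}{p_\alpha(1-p_\alpha)}\int(M_s-M_{s-1})^2 .
\]

\begin{lemma}\label{lem:mart}
Each $M_s$ takes values in $[0,1]$. Every frequency $q\in\Z^s$ of $M_s-M_{s-1}$ satisfies $q_s=\pm1$ and $\sum_r|q_r|<2^s$. Moreover, for all $T\geq1$,
\[
0\le1-\sum_{s=1}^Te_s\le\cosh(\alpha/2)\,(23/24)^T .
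\]
\end{lemma}

The proof is in Section \ref{pf:mart}. We now give each step a band of shells, with a width proportional to its energy, and leave gaps between the bands. For $L$ large, let
\[
\Delta=\max_m\delta_m,\qquad T=\lfloor L^{1/3}\rfloor,\qquad G=\lceil2\Delta T\rceil,\qquad n_s=\lceil e_sy_*L\rceil .
\]
Set $t_0=0$ and $t_s=t_{s-1}+G+n_s+2$. For $1\le s\le T$, band number $s$ is
\[
A_s=\bigcup_{t_{s-1}+G\le\ell<t_s}\Sh_\ell .
\]
The \emph{martingale noise} is generated as follows, with all draws independent.
\begin{enumerate}
\item For each $s\le T$, draw $F_s\in A_s$ with $\mathbb P(F_s=k)$ proportional to $w_k$.
\item For each $s\le T$, draw $U_s$ uniformly on $[0,1]$.
\item With the label $\Omega=(F_s,U_s)_{s\le T}$, set
\begin{equation}\label{eq:xi}
\xi_\Omega(x)=\frac{1+e^{-\alpha}}2+\sinh(\alpha)\,M_T(F_1\cdot x+U_1,\dots,F_T\cdot x+U_T).
\end{equation}
\end{enumerate}
Realizing a martingale through rapidly increasing frequencies is a classical device of harmonic analysis. It underlies Riesz products and the transference argument of \cite{bourgain}. Here it keeps the energy of step $s$ next to $\pm F_s$.

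\begin{proposition}\label{prop:mart}
Let $L\to\infty$ and $\sigma=o(L)$. For $L$ large, \eqref{eq:xi} defines a noise. A mixture of this noise with box noises has cost at most $(1+o(1))\,\omega y_*L/\sigma$ on $\K_L$.
\end{proposition}

The proof is in Section \ref{pf:propmart}.

\section{Main proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:lower}}\label{pf:proplower}

We may assume that $\eta$ is smaller than a suitable constant, since otherwise the bound is trivial for $C$ large. Fix $Q\in\mathcal Q_\alpha$ and an estimator $\tilde f$. All sums over $k$ run over $\K_L$. Let $(s_k)$ be positive numbers, to be chosen at the end, such that
\begin{equation}\label{eq:s}
\sum_kw_k^2s_k=\eta^44^{-L}.
\end{equation}

\paragraph{Step 1: the prior.}
For $\theta\in\mathbb R^{\K_L}$, let $u_\theta=\sum_k\theta_k\varphi_k$ and $f_\theta=1+u_\theta$. Consider the norm
\[
\|\theta\|_*=\frac{(\sum_k\tilde a_k^2\theta_k^2)^{1/2}}{\sqrt{R^2-d}}+\frac{\|u_\theta\|_\infty}{\eta}.
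\]
If $\|\theta\|_*\le1$, then $f_\theta\ge1-\eta$, and $f_\theta\in\mathcal F$ because $\tilde a_0^2=d$. Let $\phi$ be the density of independent coordinates $\theta_k\sim\mathcal N(0,s_k)$. We claim that
\begin{equation}\label{eq:small}
\E_\phi\|\theta\|_*\le C\eta .
\end{equation}
For the first term of the norm, \eqref{eq:weights} and the definition of $\K_L$ give
\[
\sum_k\tilde a_k^2s_k\le C4^L\sum_kw_k^2s_k=C\eta^4 .
\]
For the second term, let $\zeta=\max_m\delta_m/\beta_m$. On $\K_L$, we have $1/w_k\le\sqrt d\,a_k^\zeta\le\sqrt d\,(2^Lw_k)^\zeta$, so $1/w_k\le C2^{L\zeta/(1+\zeta)}$. By \eqref{eq:s},
\[
\sum_ks_k\le C\eta^44^{-L/(1+\zeta)} .
\]
The trigonometric polynomial $u_\theta$ has degree at most $2^{CL}$. By Bernstein's inequality, $\|u_\theta\|_\infty$ is at most twice the maximum of $|u_\theta|$ over a fixed grid of at most $2^{CL}$ points. Each $u_\theta(x)$ is centred Gaussian, with variance at most $2^d\sum_ks_k$. Therefore
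\[
\E_\phi\|u_\theta\|_\infty\le C\eta^2\sqrt L\,2^{-L/(1+\zeta)}\le C\eta^2,
\]
and \eqref{eq:small} follows.

Let $\mathbf e_k$ be the $k$-th coordinate vector. Jensen's inequality, applied conditionally on $\theta_k$, gives $\|\mathbf e_k\|_*\,\E_\phi|\theta_k|\le\E_\phi\|\theta\|_*$. Hence the Lipschitz function $\chi(\theta)=(1-\|\theta\|_*)_+$ satisfies
\[
|\partial_k\chi|\le\|\mathbf e_k\|_*\le C\eta/\sqrt{s_k}\quad\text{a.e.},\qquad\E_\phi\chi^2\ge(\E_\phi\chi)^2\ge(1-C\eta)^2 .
\]
We take the prior density $\Pi=\chi^2\phi/\E_\phi\chi^2$, which is supported in $\{\|\theta\|_*\le1\}$. Since $0\le\chi\le1$ and $2\|\partial_k\sqrt\phi\|_2=s_k^{-1/2}$, its Fisher information in direction $k$ is
\begin{equation}\label{eq:priorinfo}
4\|\partial_k\sqrt\Pi\|_2^2\le\frac{\big(s_k^{-1/2}+2\|\partial_k\chi\|_\infty\big)^2}{\E_\phi\chi^2}\le\frac{1+C\eta}{s_k}.
\end{equation}

\paragraph{Step 2: the information in the private data.}
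Let $\lambda$ be the law of $Z=(Z_1,\dots,Z_n)$ when the $X_i$ are uniform. Let $\xi_{i,z}(x)$ be a jointly measurable density, evaluated at $z_i$, of $Q_i(\cdot\,|x,z_1,\dots,z_{i-1})$ with respect to $\int Q_i(\cdot\,|x',z_1,\dots,z_{i-1})dx'$. Given the observations $x_1,\dots,x_n$, the law of $Z$ is
\begin{equation}\label{eq:factor}
\prod_{i=1}^n\xi_{i,z}(x_i)\ \lambda(dz).
\end{equation}
By \eqref{eq:ldp} and Fubini's theorem, for $\lambda$-almost every $z$, each $\xi_{i,z}$ coincides almost everywhere with an admissible density.

Under $f_\theta$, the density of $Z$ is $P_\theta(z)=\prod_i\langle\xi_{i,z},f_\theta\rangle$. Hence
\[
\partial_k\log P_\theta=\sum_i\psi_{i,k},\qquad\psi_{i,k}=\frac{\langle\xi_{i,z},\varphi_k\rangle}{\langle\xi_{i,z},f_\theta\rangle}.
\]
Since \eqref{eq:factor} is a probability measure, $\int\prod_i\langle\xi_{i,z},h_i\rangle\,\lambda(dz)=\prod_i\int h_i$ for all bounded $h_1,\dots,h_n$. Take one or two of the $h_i$ equal to $\varphi_k$, and the others equal to $f_\theta$. As $\int\varphi_k=0$, we find that $\psi_{1,k},\dots,\psi_{n,k}$ are centred and uncorrelated given $\theta$.

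From now on, $\E$ refers to the joint density $\Pi(\theta)P_\theta(z)$. Let $D_k=\partial_k\log(\Pi P_\theta)$. By \eqref{eq:priorinfo} and $\langle\xi_{i,z},f_\theta\rangle\ge1-\eta$,
\begin{equation}\label{eq:info}
\E D_k^2\le(1+C\eta)\Big(\frac1{s_k}+\mathcal I_k\Big),\qquad\text{where}\qquad\mathcal I_k=\sum_{i=1}^n\E\langle\xi_{i,Z},\varphi_k\rangle^2 .
\end{equation}
Bessel's inequality with \eqref{eq:budget}, and the bound $\|\varphi_k\|_\infty^2\le2^d$, give respectively
\begin{equation}\label{eq:two}
\sum_k\mathcal I_k\le N\qquad\text{and}\qquad\mathcal I_k\le2^dn .
\end{equation}

\paragraph{Step 3: a van Trees inequality for the expected norm.}
Let $(b_k)$ and $\tau$ be positive numbers. Put
\[
E_k=\theta_k(\tilde f)-\theta_k,\qquad\Lambda=\Big(\tau^2+\sum_k\tilde w_k^2E_k^2\Big)^{1/2}\le\tau+d_{\mathcal G}(\tilde f,f_\theta).
\]
For fixed $z$, the function $\Pi P_\theta$ is Lipschitz in $\theta$ with compact support, and $E_k/\Lambda$ is smooth and bounded. Integration by parts in $\theta$, followed by Jensen's inequality, yields
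\[
\E\sum_k\frac{b_kE_kD_k}\Lambda
=\E\Big[\frac{\sum_kb_k}\Lambda-\frac{\sum_kb_k\tilde w_k^2E_k^2}{\Lambda^3}\Big]
\ge\Big(\sum_kb_k-\max_kb_k\Big)\E\frac1\Lambda
\ge\frac{\sum_kb_k-\max_kb_k}{\E\Lambda}.
\]
By the Cauchy--Schwarz inequality, the left-hand side is at most $(\sum_kb_k^2\tilde w_k^{-2}\,\E D_k^2)^{1/2}$. Letting $\tau\to0$ and using \eqref{eq:info}, we obtain
\[
\sup_{f\in\mathcal F}\E_f\big[d_{\mathcal G}(\tilde f,f)\big]\ge(1-C\eta)\,\frac{\sum_kb_k-\max_kb_k}{\big(\sum_kb_k^2\tilde w_k^{-2}(\mathcal I_k+1/s_k)\big)^{1/2}} .
\]

It remains to choose $(b_k)$, and $(s_k)$ subject to \eqref{eq:s}. We use \eqref{eq:two} in both cases.
\begin{itemize}
\item For $b_k=\tilde w_k$ and $s_k=\eta^44^{-L}/(w_kS_1)$, the sum in the denominator is at most $N+\eta^{-4}4^LS_1^2$.
\item For $b_k=\tilde w_k^2$ and $s_k=\eta^44^{-L}/S_2$, it is at most $S_2(2^dn+\eta^{-4}4^LS_2)$.
\end{itemize}
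Since $Q$ and $\tilde f$ are arbitrary, the proposition follows.

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

The set $\K_L$ is symmetric, it does not contain $0$, and $w_k=w_{-k}$. Removing one term from $S_p(L)$ thus leaves at least half of it, and \eqref{eq:weights} gives $\tilde S_p\ge cS_p(L)$. Proposition \ref{prop:lower}, with a small fixed $\eta$, shows that for every $L\ge L_0$,
\[
\rho_n\ge c\min\Big\{2^{-L},\frac{S_1(L)}{\sqrt N}\Big\}\qquad\text{and}\qquad\rho_n\ge c\min\Big\{2^{-L},\sqrt{\frac{S_2(L)}n}\Big\}.
\]
Take $L=L_1$ in the first bound and $L=L_2$ in the second, and apply \eqref{eq:balance}.

\subsection{Proof of Proposition \ref{prop:cost}}\label{pf:cost}

By \eqref{eq:mix}, it is enough to cover $\K_L$ by sets whose costs have the announced sum. By Lemmas \ref{lem:count} and \ref{lem:box}, the box noise with sides $CJ_{\ell,m}$ has cost
\begin{equation}\label{eq:shell}
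\Sigma_\ell\le C\,2^{-\ell}\Big(\sqrt{v_\ell}+\frac{v_\ell}\sigma\Big)
\end{equation}
on $\K_L\cap\Sh_\ell$. Let $\mathcal E$ be the set of integers $\ell\in LI_2$ such that $v_\ell<\sigma^2$.

\paragraph{Shells outside $\mathcal E$.}
Each of them gets its own box. If $\ell\notin\mathcal E$, then $\sqrt{v_\ell}\le v_\ell/\sigma$ or $\ell\notin LI_2$. By the second point of Lemma \ref{lem:count},
\[
\sum_{\ell\notin\mathcal E}\Sigma_\ell\le\frac C\sigma\sum_{\ell=0}^L2^{-\ell}v_\ell+C\,2^{\gamma_2L/2}\sum_{\ell\notin LI_2}2^{-c\operatorname{dist}(\ell,LI_2)/2}
\le C\Big(\frac{S_1(L)}\sigma+\sqrt{S_2(L)}\Big).
\]

\paragraph{Shells in $\mathcal E$.}
Assume that $\mathcal E$ is not empty, and let $\ell_*=\max\mathcal E$. On $LI_2$, we have $v_\ell=2^{\gamma_2L}4^\ell$. So $\mathcal E$ consists of consecutive integers, $|\mathcal E|\le CL^{\nu_2}$, and $v_\ell\le\sigma^24^{-(\ell_*-\ell)}$ on $\mathcal E$.

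Let $B=\sum_m\max(1/\beta_m,1/\delta_m)$ and $b=1+1/B$. We split $\mathcal E$ into the groups
\[
\mathcal E_g=\{\ell\in\mathcal E\ ;\ b^g\le\ell_*-\ell+1<b^{g+1}\},\qquad g\ge0 .
\]
Two elements of $\mathcal E_g$ differ by at most $b^g/B$. The map $\ell\mapsto\log_2J_{\ell,m}$ is Lipschitz with constant $\max(1/\beta_m,1/\delta_m)$. Hence, for any $\ell\in\mathcal E_g$,
\[
\prod_m\max_{\ell'\in\mathcal E_g}J_{\ell',m}\le v_\ell\,2^{b^g}\le\sigma^24^{-(\ell_*-\ell)}\,2^{\ell_*-\ell+1}\le2\sigma^2 .
\]
By Lemma \ref{lem:box}, a single box noise thus satisfies $\mu_k\ge c$ on $\bigcup_{\ell\in\mathcal E_g}\K_L\cap\Sh_\ell$. Its squared cost on this set is at most
\[
C\sum_{\ell\in\mathcal E_g}4^{-\ell}v_\ell\le C\,2^{\gamma_2L}b^{g+1}.
\]
The group $\mathcal E_g$ is empty unless $b^g\le|\mathcal E|$. Summing a geometric series, the costs of all groups add up to at most $C2^{\gamma_2L/2}\sqrt{|\mathcal E|}\le C\sqrt{S_2(L)}$.

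\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

By \eqref{eq:risk} and Proposition \ref{prop:cost}, the root mean square risk is at most
\[
C\Big(2^{-L}+\frac{S_1(L)}{\sqrt N}+\sqrt{\frac{S_2(L)}n}\Big).
\]
For $L=\min(L_1,L_2)$, we have $2^{-L}\le2^{-L_1}+2^{-L_2}$ and $S_p(L)\le S_p(L_p)$. The result follows from \eqref{eq:balance}.

\subsection{Proof of Proposition \ref{prop:mart}}\label{pf:propmart}

All the $o(1)$ terms below are uniform in $s$, in $k$ and in the values of $F_1,\dots,F_T$.

\paragraph{Step 1: earlier frequencies are negligible.}
Let $\varrho(k)=w_k^{-1/\Delta}$. This is the $\ell^{2\Delta}$ norm of the vector with coordinates $\max(1,2|k_m|)^{\delta_m/\Delta}$. Each coordinate is even and subadditive in $k$, and $\Delta\ge1$. So $\varrho$ is even and subadditive.

Let $k\in A_s$, and let $h=\sum_{r<s}q_rF_r$, with integers $q_r$ such that $\sum_r|q_r|\le2^T$. For $r<s$, we have $1/w_{F_r}<2^{t_{s-1}}\le2^{-G}/w_k$, so $\varrho(F_r)\le4^{-T}\varrho(k)$. By subadditivity, $|\varrho(k\pm h)-\varrho(k)|\le2^{-T}\varrho(k)$. Therefore
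\begin{equation}\label{eq:shift}
w_{k\pm h}=(1+o(1))\,w_k .
\end{equation}
For $L$ large, this has two consequences. First, $k\pm h\ne0$, because $w_k\le2^{-G}$ tends to $0$. Second, if $k$ lies in one of the $n_s$ \emph{inner} shells of $A_s$, meaning neither the first nor the last, then $k\pm h\in A_s$.

\paragraph{Step 2: the densities are admissible.}
Write $M_T(u)=\sum_{q\in\Z^T}\widehat M(q)e^{2\pi\ii q\cdot u}$, so that $\widehat M(0)=p_\alpha$. In \eqref{eq:xi}, the term of index $q$ has frequency $\sum_rq_rF_r$ in $x$. If $q\ne0$ and $\widehat M(q)\ne0$, Lemma \ref{lem:mart} shows that this frequency has the form $\pm F_s+h$, with $h$ as in Step 1. It is therefore not zero, and
\[
\int\xi_\Omega=\frac{1+e^{-\alpha}}2+p_\alpha\sinh(\alpha)=1 .
\]
Since $M_T\in[0,1]$, the function $\xi_\Omega$ lies between $(1+e^{-\alpha})/2$ and $(1+e^\alpha)/2$. The ratio of these numbers is $e^\alpha$, so $\xi_\Omega$ is admissible.

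\paragraph{Step 3: the spectrum.}
Averaging over the uniform phases removes all cross terms. Hence, for $k\ne0$,
\[
\mu_k=\sinh^2(\alpha)\sum_q|\widehat M(q)|^2\ \mathbb P\Big(\sum_rq_rF_r=k\Big).
\]
Let $k$ lie in an inner shell of $A_s$. We keep only the indices $q$ whose last nonzero coordinate is $q_s$. They are the frequencies of $M_s-M_{s-1}$, so their total weight in the sum is $\sinh^2(\alpha)\,p_\alpha(1-p_\alpha)\,e_s=\sigma^2e_s$.

For such a $q$, condition on $F_1,\dots,F_{s-1}$ and put $h=\sum_{r<s}q_rF_r$. Recall that $q_s=\pm1$ and that the law of $F_s$ is symmetric. Step 1 and the third point of Lemma \ref{lem:count} give
\[
\mathbb P(q_sF_s=k-h\,|\,F_1,\dots,F_{s-1})=\frac{w_{k-h}}{\sum_{k'\in A_s}w_{k'}}=(1+o(1))\frac{w_k}{\omega(n_s+2)} .
\]
Call the band $A_s$ \emph{long} if $e_sy_*L\ge T$. In that case, $n_s+2\le(1+3/T)\,e_sy_*L$. Thus, on the union $A$ of the inner shells of all long bands,
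\[
\mu_k\ge(1-o(1))\,\frac{\sigma^2w_k}{\omega y_*L}.
\]
The squared cost of the martingale noise on $\K_L\cap A$ is therefore at most
\begin{equation}\label{eq:maincost}
(1+o(1))\,\frac{\omega y_*L\,S_1(L)}{\sigma^2}=(1+o(1))\Big(\frac{\omega y_*L}\sigma\Big)^2 .
\end{equation}

\paragraph{Step 4: the remaining shells.}
Among the shells with $\ell<t_T$, at most $T(G+2+T)=O(L^{2/3})$ are not contained in $A$. Moreover, $\cosh(\alpha/2)\le1+\sigma=o(L)$, so Lemma \ref{lem:mart} gives
\[
t_T\ge y_*L\sum_{s\le T}e_s=(1-o(1))\,y_*L .
\]
Hence only $o(L)$ shells with $\ell\le y_*L$ are not contained in $A$.

We give its own box noise to each shell that meets $\K_L$ and is not contained in $A$. By Lemma \ref{lem:count}, $2^{-\ell}v_\ell\le2^{-c(\ell-y_*L)_+}$. So \eqref{eq:shell} becomes
\[
\Sigma_\ell\le C\,2^{-\ell/2}+\frac C\sigma\,2^{-c(\ell-y_*L)_+}.
\]
The costs of these shells add up to at most $C+o(L)/\sigma$. This is $o(L/\sigma)$, because $\sigma=o(L)$. We conclude with \eqref{eq:maincost} and \eqref{eq:mix}.

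\subsection{Proof of Theorem \ref{thm:exact}}\label{pf:exact}

Note that $\omega y_*L\sim\kappa\log N$ whenever $L\sim\frac12\log_2N$.

For the upper bound, take $L=\lceil\frac12\log_2N\rceil$, so that $\sigma=o(L)$. By \eqref{eq:risk} and Proposition \ref{prop:mart},
\[
\rho_n^2\le\sup_{f\in\mathcal F}\E\big[d_{\mathcal G}(\hat f_L,f)^2\big]\le\frac{R^2}N+(1+o(1))\frac{(\omega y_*L)^2}{N}\sim\frac{\kappa^2(\log N)^2}N .
\]

For the lower bound, fix $\eta$ and take $L=\lfloor\log_2(\sqrt N/(\log N)^2)\rfloor$. By Lemma \ref{lem:count}, $S_1(L)\sim\kappa\log N$, so $4^LS_1(L)^2=o(N)$. Since $S_1(L)\to\infty$, \eqref{eq:weights} gives $\tilde S_1\sim S_1(L)$. Proposition \ref{prop:lower} then yields
\[
\liminf\frac{\sqrt N}{\log N}\,\rho_n\ge(1-C\eta)\,\kappa .
\]
It remains to let $\eta\to0$.

\appendix
\section{Complementary proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:count}}\label{pf:count}

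\begin{enumerate}
\item If $k\in\K_L\cap\Sh_\ell$, then $1\le a_k\le2^{L-\ell}$ and $1/w_k<2^{\ell+1}$. Hence $\ell\le L$, $|k_m|^{\beta_m}\le2^{L-\ell}$ and $|k_m|^{\delta_m}\le2^{\ell+1}$. The bound on the cardinality follows, since $J_{\ell,m}\ge1$.

\item Let $H_p(y)=H(y)-py$, so that $2^{-p\ell}v_\ell=2^{LH_p(\ell/L)}$. The function $H_p$ is concave, with finitely many affine pieces. Therefore
\[
\gamma_p-C\operatorname{dist}(y,I_p)\le H_p(y)\le\gamma_p-c\operatorname{dist}(y,I_p).
\]
This gives the pointwise bound. Summing over $\ell$ gives $\sum_\ell2^{-p\ell}v_\ell\asymp2^{\gamma_pL}L^{\nu_p}$ for all $L\ge1$. By the first point, $S_p(L)\le C\sum_\ell2^{-p\ell}v_\ell$.

For the converse, let $B_\ell=\{k\ne0\,;\,|k_m|\le J_{\ell,m}\text{ for all }m\}$. Since $2\lfloor J\rfloor+1\ge3J/2$ for $J\ge1$, we have $|B_\ell|\ge v_\ell/2$. On $B_\ell$, we have $a_k\le C2^{L-\ell}$ and $2^{-\ell}\le Cw_k$. Hence $B_\ell\subset\K_{L+L'}$ for an integer $L'$ that does not depend on $L$ or $\ell$. Also, $\sum_\ell2^{-p\ell}\mathbf 1_{B_\ell}(k)\le Cw_k^p$ for every $k$. Summing over $k$, we get
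\[
S_p(L+L')\ge c\sum_\ell2^{-p\ell}v_\ell\ge c\,2^{\gamma_pL}L^{\nu_p}.
\]
The claim follows with $L_0=L'+1$.

\item We have $H(y)=y$ on $[0,y_*]$ and $H(y)<y$ beyond, so $\gamma_1=0$ and $I_1=[0,y_*]$. Let $\mathcal N(x)$ be the number of $k\ne0$ with $1/w_k<x$. The numbers $w_k^{-2}$ and $\sum_m|2k_m|^{2\delta_m}$ differ by at most $d$. Divide the $m$-th coordinate by $x^{1/\delta_m}$. The lattice cells then have volume $1/x$ and vanishing diameter, so
\[
\lim_{x\to\infty}\frac{\mathcal N(x)}x=\operatorname{vol}\Big\{u\in\mathbb R^d\,;\,\sum_m|2u_m|^{2\delta_m}\le1\Big\}
=\frac{\prod_m\Gamma(1+\frac1{2\delta_m})}{\Gamma(3/2)}=\frac\omega{\log2},
\]
by Dirichlet's integral. Summation by parts gives
\[
\sum_{k\in\Sh_\ell}w_k=\frac{\mathcal N(2^{\ell+1})}{2^{\ell+1}}-\frac{\mathcal N(2^\ell)}{2^\ell}+\int_{2^\ell}^{2^{\ell+1}}\frac{\mathcal N(x)}{x^2}\,dx\ \longrightarrow\ \omega .
\]
Next, $a_k\le\sqrt d\,w_k^{-\max_m\beta_m/\delta_m}$, that is, $a_k/w_k\le\sqrt d\,w_k^{-1/y_*}$. Hence $\Sh_\ell\subset\K_L$ for $\ell\le y_*L-C$. By the first two points, the other shells contribute $O(1)$ to $S_1(L)$. Thus $S_1(L)\sim\omega y_*L$.
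\end{enumerate}

\subsection{Proof of Lemma \ref{lem:box}}\label{pf:box}

Cut the $m$-th side of the cube into $D_m=2\lceil J_m\rceil$ equal intervals. This gives $D=\prod_mD_m\le4^dv$ cells, and $D$ is even. Let $s=\lceil D/(1+e^\alpha)\rceil$, so that $1\le s\le D/2$. The label $\Omega$ is a set of $s$ cells, chosen uniformly at random. The density $\xi_\Omega$ is proportional to $e^\alpha$ on these cells and to $1$ elsewhere, so it is admissible.

Let $k\ne0$ satisfy $|k_m|\le J_m$ for all $m$, and let $x_\iota$ be the centre of cell $\iota$. With $\operatorname{sinc}t=\sin(t)/t$,
\[
c_k(\xi_\Omega)=\frac{e^\alpha-1}{D+s(e^\alpha-1)}\ \prod_m\operatorname{sinc}\Big(\frac{\pi k_m}{D_m}\Big)\ \sum_{\iota\in\Omega}e^{-2\pi\ii k\cdot x_\iota}.
\]
The denominator is at most $2se^\alpha$. Each sinc factor is at least $2/\pi$, because $|k_m|\le D_m/2$. Some $k_m$ is not a multiple of $D_m$, so the sum of $e^{-2\pi\ii k\cdot x_\iota}$ over all $D$ cells vanishes. It follows that
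\[
\E\Big|\sum_{\iota\in\Omega}e^{-2\pi\ii k\cdot x_\iota}\Big|^2=s-\frac{s(s-1)}{D-1}\ge\frac s2 .
\]
Thus $\mu_k\ge c(1-e^{-\alpha})^2/s$. If $s=1$, this is at least $c\min(1,\sigma^2)$, and $v\ge1$. If $s\ge2$, then $s\le2De^{-\alpha}$, and the identity $e^\alpha(1-e^{-\alpha})^2=4\sigma^2$ gives $\mu_k\ge c\sigma^2/v$.

\subsection{Proof of Lemma \ref{lem:mart}}\label{pf:mart}

Write $M=M_{s-1}$, $t=\cos(2\pi u_s)$, $a=1+(1-M)t$ and $b=1-Mt$. Then
\[
M_s=Ma,\qquad1-M_s=(1-M)b .
\]
If $M\in[0,1]$, then $a,b\ge0$, so $M_s\in[0,1]$. The function $M(1-M)$ does not depend on $u_s$, so every frequency of $M_s-M_{s-1}$ has $q_s=\pm1$. By induction, the total degree of $M_s$ is at most $2(2^{s-1}-1)+1=2^s-1$.

Next, $a-b=t$ and $(\sqrt a+\sqrt b)^2\le2(a+b)\le6$. Therefore
\[
\sqrt{ab}=\frac{a+b}2-\frac{(\sqrt a-\sqrt b)^2}2\le\frac{a+b}2-\frac{t^2}{12}.
\]
The right-hand side has mean $23/24$ in $u_s$. By induction,
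\[
\int\sqrt{M_T(1-M_T)}\le(23/24)^T\sqrt{p_\alpha(1-p_\alpha)} .
\]
The increments of the martingale are orthogonal, and $M_T(1-M_T)\le1/4$. Hence
\[
1-\sum_{s=1}^Te_s=\frac{\int M_T(1-M_T)}{p_\alpha(1-p_\alpha)}\le\frac{(23/24)^T}{2\sqrt{p_\alpha(1-p_\alpha)}}=\cosh(\alpha/2)\,(23/24)^T .
\]

\end{document}
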